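\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Gradient Complexity for Smooth Non-convex Problems\\ Using Graduated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimization searches for the global minimum of a non-convex function by minimizing finer and finer smoothed versions of it. For $(a,c,\sigma)$-nice objectives made of a convex part $h$ and an $L$-smooth non-convex part $f$, Chen, Zhou and Zhang gave the complexity $O(1/\eps)$. We show that in high dimension the exact order is $\Theta(\kappa^2\log(1/\eps))$ evaluations of $\nabla f$, where $\kappa=L/\sigma$. The upper bound is attained by a graduated proximal stochastic gradient method, and it holds in every dimension up to a factor $\log\log(1/\eps)$. The lower bound holds for all randomized algorithms, even with exact values and gradients. For $h=0$, which covers the $\sigma$-nice functions of Hazan, Levy and Shalev-Shwartz, we prove the same lower bound up to a factor $\log\kappa\,\log\log\kappa$. Hence neither variance reduction nor acceleration can lower the exponent of $\kappa$.
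\end{abstract}

\section{Introduction}
Many learning tasks lead to a composite problem
\begin{equation}\label{eq:problem}
\min_{w\in\cC}\ F(w)=h(w)+f(w).
\end{equation}
Here $\cC\subset\R^d$ is a compact convex set, $h:\R^d\to\R$ is a known convex function such as a regularizer, and $f:\R^d\to\R$ is an $L$-smooth loss that is accessed through its values and gradients.

When $f$ is $\sigma$-strongly convex, accelerated methods reach accuracy $\eps$ with $O(\sqrt\kappa\log(1/\eps))$ gradients, where $\kappa=L/\sigma$ \cite{nesterov}. Under the Polyak--\L{}ojasiewicz condition, $O(\kappa\log(1/\eps))$ gradients suffice \cite{karimi}. Under a restricted secant inequality and an error bound, the dependence on the corresponding condition number becomes quadratic \cite{guille}. None of these classes allows non-global local minima.

The graduated optimization algorithm (GOA) \cite{blake} is designed for functions that do have such minima. It minimizes a heavily smoothed objective and then reduces the smoothing in stages, starting each stage from the previous solution. Hazan et al.\ \cite{hazan} introduced the $\sigma$-nice functions and proved that their method GradOpt minimizes Lipschitz functions of this kind globally in $\tilde O(1/\eps^2)$ steps. Chen, Zhou and Zhang \cite{chen} enlarged the class to the $(a,c,\sigma)$-nice functions of the form \eqref{eq:problem} and combined GOA with SVRG \cite{johnson,xiao}. In the smooth case their main result, Theorem~3.8, gives $O(1/\eps)$ steps. Each step is an SVRG epoch that uses an exact gradient of the smoothed function.\footnote{Theorem~4.2 of \cite{chen} displays $O(\log(1/\eps))$ for the proximal variant. It comes without proof, that algorithm runs $\eps^{-1/2}$ stages, and the abstract and discussion of \cite{chen} give $O(1/\eps)$ for both variants. We use the definitions of \cite{chen} but none of its theorems.}

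Later, Sato and Iiduka studied variants of the nice property and obtained $O(\eps^{-1/p})$ rounds with $p\in(0,1]$ \cite{sato25} and order $\eps^{-2}$ rounds \cite{sato23}. Vardhan and Stich \cite{vardhan} proved linear convergence of perturbed SGD, in general to a neighborhood of the optimum, under a different structural assumption. Other forms of smoothing are analyzed in \cite{iwakiri,yi}. We know of no earlier proof of a linear rate for nice functions, and of no lower bound for them beyond those inherited from convex optimization.

\textbf{Main Contributions.} For fixed $a,c$ and constant success probability, we prove the following.
\begin{itemize}
\item The algorithm PSGD-GOA needs $O(\kappa^2\log(1/\eps))$ evaluations of $\nabla f$ when $d\ge\log\log(1/\eps)$, and at most a factor $\log\log(1/\eps)$ more in any dimension (Theorem~\ref{thm:upper}). It never computes an exact smoothed gradient.
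\item For $d\ge\kappa^2$, every randomized first-order algorithm needs $\Omega(\kappa^2\log(1/\eps))$ evaluations on this class (Theorem~\ref{thm:lower}(i)). So PSGD-GOA is optimal up to a constant factor in high dimension.
\item Even for $h=0$, and for the $\sigma$-nice functions of \cite{hazan}, $\Omega\big(\frac{\kappa^2}{\log\kappa\log\log\kappa}\log\frac1\eps\big)$ evaluations are needed (Theorem~\ref{thm:lower}(ii)).
\end{itemize}

Section~2 fixes the setting. Section~3 presents and analyzes the algorithm, and Section~4 proves the lower bounds. Section~5 contains two extensions, and Section~6 lists open questions. The lemmas are proved in the appendices.

\section{Setting and Definitions}
\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. $\B_r(w)$ is the closed ball of radius $r$ around $w$, $\B=\B_1(0)\subset\R^d$, and $u\sim\B$ is uniform on $\B$. We write $D=\mathrm{diam}(\cC)$ and $\kappa=L/\sigma$, and we assume $\kappa\ge1$ by enlarging $L$ if needed. The entrywise product of matrices is denoted by $\circ$.

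\subsection{Common Definitions}
A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. It is \emph{$\sigma$-strongly convex} on a convex set if it remains convex there after subtracting $\frac\sigma2\|w\|^2$. A point $w\in\cC$ is \emph{$\eps$-accurate} if $F(w)-\min_\cC F\le\eps$.

\begin{Def}
(First-order algorithm) A first-order algorithm knows $h$, $\cC$ and all parameters. It chooses query points $w\in\R^d$ by an arbitrary measurable, adaptive and randomized rule, receives the exact pair $(f(w),\nabla f(w))$ for each, and outputs a point of $\cC$. Its cost is the number of queries.
\end{Def}

\subsection{Partial Smoothing}
\begin{Def}
(Partial smoothing \cite{chen}) For $s\ge0$, let $\hat f_s(w)=\E_{u\sim\B}f(w+su)$ and $\hat F_s=h+\hat f_s$.
\end{Def}
For any function other than $F$, a hat denotes the plain average over the ball. The function $\hat f_s$ is $L$-smooth, and $\E u=0$ gives
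\begin{equation}\label{eq:bias}
|\hat F_s(w)-F(w)|\le Ls^2/2 .
\end{equation}

\subsection{$(a,c,\sigma)$-nice Functions}
\begin{Def}\label{def:nice}
($(a,c,\sigma)$-nice \cite{chen}) Let $a,\sigma>0$, $1/2\le c<1$ and $r\ge1.5$. We call $F$ $(a,c,\sigma)$-nice with radius $r$ if, for every $\delta>0$ and every $w_\delta^*\in\arg\min_\cC\hat F_{a\delta}$,
\begin{enumerate}
\item some $w_{c\delta}^*\in\arg\min_\cC\hat F_{ac\delta}$ satisfies $\|w_\delta^*-w_{c\delta}^*\|\le c\delta$;
\item $\hat F_{a\delta}$ is $\sigma$-strongly convex on $\B_{r\delta}(w_\delta^*)$.
\end{enumerate}
\end{Def}
The choice $h=0$, $a=1$, $c=1/2$, $r=3$ gives the $\sigma$-nice functions of \cite{hazan}.

\section{Graduated Optimization Algorithm with Proximal SGD}
\subsection{PSGD-GOA}
At scale $\delta$ the smoothed minimizer is needed only to within a constant fraction of $\delta$. The sampling error of $\nabla f(w+a\delta u)$ is also proportional to $\delta$, as noted in \cite{vardhan}. All stages therefore have the same signal-to-noise ratio and can have the same length. Algorithm~\ref{alg} applies this to the outer loop of \cite{hazan,chen}. It uses the map
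\[
\mathrm{prox}_\eta(z)=\arg\min_{w\in\cC}\big\{\eta h(w)+\tfrac12\|w-z\|^2\big\}.
\]
The numerical constants have not been optimized.

\begin{algorithm}[ht]
\caption{\textbf{PSGD-GOA}}\label{alg}
\textbf{Input:} accuracy $\eps>0$, failure probability $p\in(0,1)$, any $\bar w_1\in\cC$.
\begin{algorithmic}[1]
\STATE Let $\delta_m=c^{m-1}D$, and let $M\ge1$ be the least integer with $(\sigma+a^2L)\delta_M^2\le\eps$.
\STATE Let $\ell=1+\log(M/p)/d$, \ $T=\lceil2^{25}\kappa^2(1+a^2\ell)\rceil$, \ $\eta=128/(\sigma T)$.
\FOR{$m=1$ to $M$}
\STATE $w_0=\bar w_m$
\FOR{$k=1$ to $T$}
\STATE Draw a fresh $u\sim\B$ and set $v_k=\nabla f(w_{k-1}+a\delta_mu)$
\STATE $w_k=\mathrm{prox}_\eta(w_{k-1}-\eta v_k)$
\ENDFOR
\STATE $\bar w_{m+1}=\frac1T\sum_{k=1}^Tw_k$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\bar w_{M+1}$
\end{algorithm}

\subsection{Convergence and Complexity Analyses}
We first analyze one stage. Convexity is available only in a ball around an unknown point, so the iterates must be shown to stay in that ball. We state the lemma for a general gradient estimate.

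\begin{lem}\label{lem:stage}
Let $w^*$ minimize $\hat F_{a\delta}$ over $\cC$, and let $\hat F_{a\delta}$ be $\sigma$-strongly convex on $\cC\cap\B_{1.5\delta}(w^*)$. Start from $w_0\in\cC\cap\B_{1.25\delta}(w^*)$ and set $w_k=\mathrm{prox}_\eta(w_{k-1}-\eta v_k)$. Let $\alpha\ge0$ and $d_0>0$. Suppose that whenever $w_{k-1}\in\B_{1.5\delta}(w^*)$, the error $e_k=v_k-\nabla\hat f_{a\delta}(w_{k-1})$ satisfies
\begin{equation}\label{eq:noise}
\|e_k\|\le2\alpha L\delta,\qquad
\E\big[e^{\ip{e_k}{\xi}}\mid\text{past}\big]\le\exp\frac{\alpha^2L^2\delta^2\|\xi\|^2}{2d_0}\quad\text{for all }\xi\in\R^d.
\end{equation}
Let $\ell\ge1$, $T\ge2^{25}\kappa^2(1+\alpha^2\ell)$ and $\eta=128/(\sigma T)$. Then with probability at least $1-e^{-\ell d_0}$, the average $\bar w$ of $w_1,\dots,w_T$ satisfies
\[
\hat F_{a\delta}(\bar w)-\hat F_{a\delta}(w^*)\le\sigma\delta^2/128
\qquad\text{and}\qquad\|\bar w-w^*\|\le\delta/8 .
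\]
If all $e_k$ vanish, this holds surely.
\end{lem}

\begin{thm}\label{thm:upper}
Let $h$ be convex, $f$ be $L$-smooth, and $F$ be $(a,c,\sigma)$-nice with any radius $r\ge1.5$. With probability at least $1-p$, Algorithm~\ref{alg} outputs an $\eps$-accurate point. It evaluates $\nabla f$
\[
O\Big((1+a^2)\,\kappa^2M\Big(1+\frac{\log(M/p)}d\Big)\Big)\ \text{times, where}\quad
M=O\Big(\frac1{1-c}\log\Big(2+\frac{(1+a^2)LD^2}\eps\Big)\Big).
\]
\end{thm}
\begin{proof}
The count is $MT$. We check \eqref{eq:noise} with $\delta=\delta_m$, $\alpha=a$ and $d_0=d$. The map $u\mapsto\nabla f(w+a\delta u)$ is $aL\delta$-Lipschitz and has mean $\nabla\hat f_{a\delta}(w)$, which gives the first inequality. Next, $u\sim\B$ has the law of the first $d$ coordinates of a uniform point on the unit sphere of $\R^{d+2}$. On that sphere every $A$-Lipschitz function $\varphi$ satisfies $\E e^{\varphi-\E\varphi}\le e^{A^2/(2d)}$ \cite[Chapter~2]{ledoux}. This gives the second inequality.

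By Definition~\ref{def:nice}, we can fix minimizers $w_m^*$ of $\hat F_{a\delta_m}$ over $\cC$ with $\|w_m^*-w_{m+1}^*\|\le\delta_{m+1}$. Clearly $\|\bar w_1-w_1^*\|\le\delta_1$. Suppose that $\|\bar w_m-w_m^*\|\le1.25\delta_m$. Then the conclusion of Lemma~\ref{lem:stage} holds for stage $m$ except with conditional probability $e^{-\ell d}\le p/M$. Since $c\ge1/2$, it gives
\[
\|\bar w_{m+1}-w_{m+1}^*\|\le\delta_m/8+\delta_{m+1}\le1.25\delta_{m+1}.
\]
Hence all stages succeed with probability at least $1-p$. In that case \eqref{eq:bias} yields
\[
F(\bar w_{M+1})-\min_\cC F\le\sigma\delta_M^2/128+La^2\delta_M^2\le\eps .\qedhere
\]
\end{proof}

\section{Lower Bounds for All First-order Algorithms}
Each stage solves a strongly convex problem, so one might expect that $\kappa^2$ can be lowered to $\kappa$ or $\sqrt\kappa$. The following theorem excludes this.

\begin{thm}\label{thm:lower}
Fix $a>0$ and $r\ge1.5$. There are $\kappa_0,c_0>0$, depending only on $a$ and $r$, with the following property. Let $1/2\le c<1$, $\kappa\ge\kappa_0$, $d\ge\kappa^2$ and $0<\eps\le c_0\sigma D^2$, and let $\cC$ be a ball of diameter $D$. Given $h$, let $Q(h)$ be the least worst-case cost of a first-order algorithm that is $\eps$-accurate with probability at least $1/2$ for every $L$-smooth $f$ such that $h+f$ is $(a,c,\sigma)$-nice with radius $r$. Then:
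\begin{enumerate}
\item[(i)] there is a convex $C^2$ function $h:\R^d\to\R$ with $\displaystyle Q(h)\ge c_0\,\kappa^2\log\frac{\sigma D^2}\eps$;
\item[(ii)] $\displaystyle Q(0)\ge c_0\,\frac{\kappa^2}{\log\kappa\,\log\log\kappa}\,\log\frac{\sigma D^2}\eps$.
\end{enumerate}
\end{thm}

Combining this with Theorem~\ref{thm:upper} for $p=1/2$ determines the complexity.
\begin{cor}
Fix $a,c,r$. For large $\kappa$, $\eps\le\sigma D^2/\kappa$ and $d\ge\max\{\kappa^2,\log\log(\sigma D^2/\eps)\}$,
\[
\sup_{h\ \mathrm{convex}}Q(h)=\Theta\Big(\kappa^2\log\frac{\sigma D^2}\eps\Big).
\]
\end{cor}

The hard function has $\Theta(\log(1/\eps))$ nested levels, which must be discovered in order, as in classical oracle lower bounds \cite{ny}. Each level shifts the minimizer by a random vector $\theta$. Away from the new center, the shift is masked by a fixed random function with large gradients. Smoothing removes the mask, so the objective is nice. An algorithm sees only point evaluations, and needs about $\kappa^2$ of them to remove it.

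\subsection{The Hard Functions}
By translation and scaling, we may assume that $\cC=\B$, $\sigma=1/2$ and $L=\kappa/2$. The accuracy becomes $\eps'=2\eps/(\sigma D^2)$ in terms of the original parameters. Below, $C$ denotes constants that depend only on $a$ and $r$, and $\kappa$ is large in terms of $a$ and $r$.

Write $w=(x,y)\in\R^{n'}\times\R^n$, where $n=\lfloor d/2\rfloor$ and $n'=d-n$. Fix a smooth cutoff $\chi(v)=\chi_0(\|v\|^2)\in[0,1]$ that equals $1$ for $\|v\|\le1/2$ and $0$ for $\|v\|\ge1$. Its derivatives of order at most three are bounded independently of the dimension. Put
\[
\Gamma=1+4a+r/a,\qquad\beta=1/(16\Gamma^2).
\]
Choose a constant $\rho\in(0,1/16]$ such that $y\mapsto\chi(y)\ip\theta y$ has Hessian norm at most $\beta$ whenever $\|\theta\|\le2\rho$. Put $q=\rho/100$ and $t_0=q/(\Gamma+1)$. The two cases of the theorem use the same construction with different values of $\lambda$:
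\[
\lambda=\begin{cases}1&\text{in case (i)},\\ 24t_0^{-1}\sqrt{\log\kappa}&\text{in case (ii)},\end{cases}
\qquad N=\Big\lfloor\frac{c_1\kappa^2}{\lambda^2\log(2\lambda)}\Big\rfloor,
\qquad\gamma=\frac{\sqrt N}\lambda .
\]
Here $c_1=c_1(a,r)\le1/10$ is a small positive constant fixed in Lemma~\ref{lem:good}. Thus $1\le N\le n/2$.

\textbf{One level.} Define the smooth maps
\[
\phi(x)=\big(1-\chi(6x/t_0)\big)\frac x{\|x\|},\qquad b(x)=\|\phi(x)\|^2,\qquad
\Phi(x)=\phi(x)\phi(x)^\top-\frac{b(x)}{n'}I ,
\]
with $\phi(0)=0$. Then $0\le b\le1$, and $b(x)=1$ for $\|x\|\ge t_0/6$. Let $G(y)$ be an $n'\times n'$ matrix whose entries are independent centered Gaussian fields on $\R^n$ with covariance $n^{-1}\exp(-\lambda^2\|y-y'\|^2/2)$. Such fields have smooth sample paths. Independently, let $\theta\sim\mathcal N(0,\rho^2I_n/n)$. Using the trace inner product, set
\[
g(x,y)=\ip{G(y)}{\Phi(x)},\qquad\psi(y)=\chi(y)-\chi\Big(\frac{y-\theta}{4q}\Big).
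\]
A level consists of a shift $S$, a bump $U$ and a mask $W$:
\[
S=-\chi(y)\ip\theta y,\qquad U=\psi(y)\big(1-b(x)\big)\big(1+\ip\theta y\big),\qquad W=\gamma\,\psi(y)\,g(x,y).
\]
If $\|y-\theta\|\ge4q$, the following identity holds, together with its gradient:
\begin{equation}\label{eq:outside}
S+U+W=\chi(y)\big(1-b(x)+P(x,y)\big),\qquad\text{where }P(x,y)=\gamma g(x,y)-b(x)\ip\theta y .
\end{equation}

The first lemma says that smoothing removes $U$ and $W$.
\begin{lem}\label{lem:good}
Let $B=\kappa/8$. If $c_1$ is small enough, then with probability at least $1/2$ we have $\|\theta\|\le2\rho$ and all of the following.
\begin{enumerate}
\item[(a)] Everywhere, $\|\nabla^2U\|+\|\nabla^2W\|\le B$, and the third derivatives of $S,U,W$ have norm at most $\lambda B$.
\item[(b)] $U\ge0$, and $\hat W_t(0,y)=0$ for all $t\ge0$ and all $y$.
\item[(c)] For $t\ge t_0$, $\hat U_t+\|\nabla^2\hat U_t\|\le\kappa^{-1/2}/t$ everywhere.
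\item[(d)] In case (ii), $\|\nabla^2\hat W_t(x,y)\|\le\kappa^{-1/2}/t$ whenever $t\ge t_0$ and $\|x\|\le\Gamma t$.
\end{enumerate}
\end{lem}
We call such a pair $(\theta,G)$ \emph{good}.

\textbf{All levels.} Let $K$ be the largest integer with $q^{2K}\ge\eps'$. Taking $c_0\le q^2/2$ ensures $K\ge1$. Draw independent pairs $(\theta_k,G_k)$ for $0\le k<K$, each conditioned to be good. Put $z_0=0$ and $z_{k+1}=z_k+q^k\theta_k$. Let $S_k,U_k,W_k$ be obtained from the functions $S,U,W$ of the $k$-th pair by the rescaling
\[
A\ \longmapsto\ q^{2k}A\big(x/q^k,\,(y-z_k)/q^k\big),
\]
which preserves the size of Hessians. Finally, define
\begin{equation}\label{eq:hard}
f(x,y)=\frac{B+1}2\|x\|^2+\frac12\|y\|^2+\sum_{k=0}^{K-1}(S_k+U_k+W_k),\qquad w_*=(0,z_K).
\end{equation}
Since $\|\theta_k\|\le2\rho$ and $4q+2\rho\le1/2$, we have
\begin{equation}\label{eq:nest}
\B_{4q^{k+1}}(z_{k+1})\subset\B_{q^k/2}(z_k)\qquad\text{and}\qquad\|z_K-z_k\|\le q^k/4 .
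\end{equation}
In particular $w_*\in\cC$. In case (ii) we take $h=0$. In case (i) we take
\begin{equation}\label{eq:h}
h(x,y)=\Lambda\|x\|^2+\big(\Lambda\|x\|^2+\|y\|^2-1\big)_+^3,
\end{equation}
which is convex and $C^2$. The number $\Lambda$ is large in terms of $a,r,\kappa,K$ and does not depend on the random pairs.

\begin{lem}\label{lem:nice}
In both cases, for all good pairs, $f$ is $\kappa/2$-smooth and $F=h+f$ is $(a,c,1/2)$-nice with radius $r$. Moreover, $F(w)-F(w_*)\ge\frac14\|w-w_*\|^2$ for all $w$.
\end{lem}

\subsection{Complexity Analysis}
The next lemma says that fewer than $N$ evaluations of $P$ do not locate $\theta$. Its proof rests on Vyb\'iral's variant of the Schur product theorem, which was developed for lower bounds in numerical integration \cite{vybiral,hknv}.

\begin{lem}\label{lem:hide}
Let $(\theta,G)$ have its unconditioned Gaussian law. Suppose that a deterministic algorithm chooses points $(x_i,y_i)$, $1\le i\le N$, and receives $P$ and $\nabla P$ at each point before choosing the next. Then
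\[
\Pr\big(\|y_i-\theta\|\le4q\text{ for some }i\le N\big)\le N2^{-n}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run an algorithm of cost $Q\le KN/2$ on the random function \eqref{eq:hard}, which is admissible by Lemma~\ref{lem:nice}. Fix its random seed, and regard its output as one more query. Let $\tau_0=1$. For $1\le k\le K$, let $\tau_k$ be the index of the first query with $\|y-z_k\|<4q^k$, or $\infty$ if there is none. By \eqref{eq:nest}, $\tau_0\le\tau_1\le\dots\le\tau_K$. Call level $k$ \emph{fast} if $\tau_k<\infty$ and $\tau_{k+1}<\tau_k+N$.

Fix $k$ and condition on the pairs of levels $0,\dots,k-1$. The levels $k,\dots,K-1$ vanish for $y\notin\B_{q^k}(z_k)$, so they do not affect the answers before time $\tau_k$. Hence $\tau_k$ and the query made at that time are already determined.

Suppose that $\tau_k<\infty$. From that time on, simulate the algorithm on a modified function: delete the levels after $k$, and replace level $k$ by the rescaling of $\chi(1-b+P)$. Each simulated answer needs one evaluation of $(P,\nabla P)$ for the $k$-th pair. By \eqref{eq:outside} and \eqref{eq:nest}, the simulated and true runs agree up to and including the choice of query $\tau_{k+1}$. So if level $k$ is fast, one of the first $N$ simulated queries has rescaled $y$-coordinate within $4q$ of $\theta_k$. Conditioning on a good pair at most doubles probabilities. Lemma~\ref{lem:hide} therefore gives
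\[
\Pr(\text{level $k$ is fast})\le2N2^{-n}\le1/100 .
\]

If the output is $\eps'$-accurate, it lies within $2q^K$ of $w_*$ by Lemma~\ref{lem:nice}, so $\tau_K\le Q+1$. Then $\sum_k(\tau_{k+1}-\tau_k)\le KN/2$, and at least $K/2$ levels are fast. By Markov's inequality this has probability at most $1/50$. Averaging over the seed, we find an admissible $f$ on which the algorithm succeeds with probability at most $1/50$. Thus $Q(h)>KN/2$, and the values of $K$ and $N$ give (i) and (ii).
\end{proof}

\begin{remark}
The function \eqref{eq:h} has curvature much larger than $L$. The composite model permits this, since $h$ is known and its smoothness does not enter Theorem~\ref{thm:upper}. Part (ii) shows that the exponent $2$ does not depend on this freedom.
\end{remark}

\section{Extensions}
Lemma~\ref{lem:stage} also covers two other settings considered in \cite{chen}. In both, the induction in the proof of Theorem~\ref{thm:upper} is unchanged.

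\textbf{Finite Sums of Non-convex Functions:} Let $f=\frac1J\sum_{i=1}^Jf_i$, where each $f_i$ is $L$-smooth. Compute $\nabla f(w_0)$ once per stage, and use the SVRG-type estimate \cite{johnson}
\[
v_k=\nabla f_i(w_{k-1}+a\delta_mu)-\nabla f_i(w_0)+\nabla f(w_0),
\]
with $i$ uniform and independent of $u$. It is unbiased for $\nabla\hat f_{a\delta_m}(w_{k-1})$. When $w_{k-1}\in\B_{1.5\delta_m}(w_m^*)$, the difference of the first two terms has norm at most $(a+3)L\delta_m$. By Hoeffding's lemma, \eqref{eq:noise} holds with $\alpha=a+3$ and $d_0=1$. Taking $\ell=1+\log(M/p)$, we obtain an $\eps$-accurate point with probability at least $1-p$ from
\[
O\big(M\,[\,J+(1+a^2)\kappa^2\log(2M/p)\,]\big)
\]
component gradients.

\textbf{Exact Smoothed Gradients:} SVRG-GOA in \cite{chen} evaluates $\nabla\hat f_s$ exactly in each epoch. If this operation is allowed, take $v_k=\nabla\hat f_{a\delta_m}(w_{k-1})$ and $\alpha=0$. The method becomes deterministic, and it is $\eps$-accurate after $O(\kappa^2M)$ steps in every dimension.

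\section{Discussion}
We have shown that smooth $(a,c,\sigma)$-nice problems have gradient complexity $\Theta(\kappa^2\log(1/\eps))$ in high dimension, and that graduated optimization attains it. The guarantee of Theorem~\ref{thm:upper} holds with high probability. Taking $p=\min\{1/2,\ \eps/(\max_\cC F-\min_\cC F)\}$ turns it into expected error $2\eps$, at a cost of at most $O(\kappa^2\log^2(1/\eps))$ in any dimension. Two questions are left open:
\begin{itemize}
\item For $h=0$, the bounds differ by a factor $\log\kappa\log\log\kappa$. Can an algorithm save a logarithm of $\kappa$ in this case?
\item What is the complexity for $d<\kappa^2$, and is the factor $1+(\log M)/d$ ever necessary?
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:stage}}
\begin{proof}
Drop the subscript $a\delta$, and put $\Delta_k=\|w_k-w^*\|$ and $E_k=\hat F(w_k)-\hat F(w^*)\ge0$. The step size satisfies
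\begin{equation}\label{eq:eta}
\eta\le2^{-18}\frac{\sigma}{L^2(1+\alpha^2\ell)} .
\end{equation}
Suppose that $\Delta_{k-1}\le1.35\delta$. First-order optimality gives $w^*=\mathrm{prox}_\eta(w^*-\eta\nabla\hat f(w^*))$, and $\mathrm{prox}_\eta$ is nonexpansive. Hence
\[
\Delta_k\le(1+\eta L)\Delta_{k-1}+2\eta\alpha L\delta\le1.5\delta .
\]
So $\hat F$ is $\sigma$-strongly convex on the segment from $w_k$ to $w^*$. Put $\xi=w_{k-1}-w_k$. The vector $\xi/\eta-v_k$ is a subgradient at $w_k$ of $h$ plus the indicator function of $\cC$. Therefore
\begin{align*}
E_k+\frac\sigma2\Delta_k^2
&\le\ip{\xi/\eta+\nabla\hat f(w_k)-\nabla\hat f(w_{k-1})-e_k}{w_k-w^*}\\
&\le\frac{\Delta_{k-1}^2-\Delta_k^2-\|\xi\|^2}{2\eta}+L\|\xi\|\Delta_k+\|e_k\|\|\xi\|-\ip{e_k}{w_{k-1}-w^*}\\
&\le\frac{\Delta_{k-1}^2-\Delta_k^2}{2\eta}+\eta L^2\Delta_k^2+\eta\|e_k\|^2-\ip{e_k}{w_{k-1}-w^*}.
\end{align*}
Since $\eta L^2\le\sigma/2$, we obtain
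\begin{equation}\label{eq:step}
2\eta E_k+\Delta_k^2\le\Delta_{k-1}^2+8\eta^2\alpha^2L^2\delta^2-2\eta\ip{e_k}{w_{k-1}-w^*}.
\end{equation}

Let $Z_k=-2\eta\sum_{i\le k}\ip{e_i}{w_{i-1}-w^*}\mathbf 1[\Delta_{i-1}\le1.5\delta]$. By \eqref{eq:noise}, its increments are conditionally sub-Gaussian. By \eqref{eq:eta} and $\eta T=128/\sigma$, their variance proxies sum to at most
\[
9T\eta^2\alpha^2L^2\delta^4/d_0\le\delta^4/(128\,\ell d_0).
\]
The maximal inequality for the exponential supermartingale gives $\Pr(\max_{k\le T}Z_k>\delta^2/8)\le e^{-\ell d_0}$. If all $e_k$ vanish, this event is empty.

Assume that $\max_kZ_k\le\delta^2/8$. By \eqref{eq:eta}, also $8T\eta^2\alpha^2L^2\le1/8$. Summing \eqref{eq:step}, we find by induction on $k\le T$ that
\[
2\eta\sum_{i\le k}E_i+\Delta_k^2\le\Big(\frac{25}{16}+\frac18+\frac18\Big)\delta^2\le(1.35\delta)^2 .
\]
In particular, the hypothesis of \eqref{eq:step} persists. Convexity now gives $\hat F(\bar w)-\hat F(w^*)\le\delta^2/(\eta T)=\sigma\delta^2/128$, and strong convexity gives $\|\bar w-w^*\|\le\delta/8$.
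\end{proof}

\section{Proof of Lemma~\ref{lem:good}}
\begin{proof}
We use two standard estimates. First, for $u=(u_x,u_y)\sim\B$ and all $x$, $y$ and $\varrho>0$,
\begin{equation}\label{eq:small}
\Pr(\|u_x-x\|\le\varrho)\le(3\varrho)^n,\qquad\Pr(\|u_y-y\|\le\varrho)\le(3\varrho)^n .
\end{equation}
Indeed, $\B$ lies in the product of the two unit balls and contains the product of the two balls of radius $2^{-1/2}$. For $\varrho\le1$, both probabilities are thus at most $2^{d/2}\varrho^n$.

Second, let $(X_\tau)$ be a continuous centered Gaussian process indexed by a subset of a ball of radius $R$ in $\R^m$. If $\E X_\tau^2\le v^2$ and $\E(X_\tau-X_{\tau'})^2\le A^2\|\tau-\tau'\|^2$, then
\begin{equation}\label{eq:dudley}
\E\sup_\tau|X_\tau|\le Cv\sqrt{m\log(2+RA/v)} .
\end{equation}
This is Dudley's inequality \cite[Theorem~8.1.3]{vershynin}, applied with covering numbers at most $(1+4RA/\varrho)^m$ at scales $\varrho\le2v$.

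By Markov's inequality, $\Pr(\|\theta\|>2\rho)\le1/4$. Fix $\theta$ with $\|\theta\|\le2\rho$. Then $0\le\psi\le1$, and $\psi$ vanishes for $\|y\|\ge1$. The maps $\psi,\phi,b,S,U$ and their derivatives of order at most three are bounded by $C$.

(a) For $0\le j\le3$, consider the process $\zeta^\top\nabla^jG(y)[\xi_1,\dots,\xi_j]\zeta'$, where all arguments range over unit balls. It satisfies the hypotheses of \eqref{eq:dudley} with $m\le6d$, $R\le3$, $v=C\lambda^j/\sqrt n$ and $A=C\lambda^{j+1}/\sqrt n$. So with probability at least $9/10$, all these processes are bounded by $C\lambda^j\sqrt{\log(2\lambda)}$. We have $g=\phi^\top G\phi-b\,\mathrm{tr}(G)/n'$, and a normalized trace is bounded by the operator norm. The product rule then gives, for $j=2,3$,
\[
\|\nabla^jW\|\le C\gamma\lambda^j\sqrt{\log(2\lambda)}\le C\sqrt{c_1}\,\lambda^{j-2}\kappa ,
\]
with $C$ independent of $c_1$. This proves (a) for small $c_1$ and large $\kappa$.

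(b) On the support of $\psi$ we have $|\ip\theta y|<1$, so $U\ge0$. Given $u_y$, the law of $u_x$ is rotation invariant. Hence $\E[\Phi(tu_x)\mid u_y]$ is a traceless multiple of the identity, that is, zero. It follows that $\hat W_t(0,y)=0$.

(c) The function $U$ is supported in $\{\|x\|\le t_0/6\}$. For $t\ge t_0$, \eqref{eq:small} gives
\[
\hat U_t+\|\nabla^2\hat U_t\|\le C\big(t_0/(2t)\big)^n\le C2^{-n}/t\le\kappa^{-1/2}/t .
\]

(d) The function $W$ is supported in $\{\|y\|\le1\}$. For $t\ge6$, (a) and \eqref{eq:small} give $\|\nabla^2\hat W_t\|\le B(3/t)^n\le6B2^{-n}/t$, which suffices. For $t\le6$, $\hat W_t$ vanishes when $\|y\|>7$. It remains to bound the Gaussian process
\[
X_{w,t,\xi}=\E_u\,\nabla^2(\psi g)(w+tu)[\xi,\xi],\qquad
\|x\|\le6\Gamma,\quad\|y\|\le7,\quad t_0\le t\le6,\quad\|\xi\|\le1 .
\]
The covariance of $\psi g$ is
\[
n^{-1}\psi(y)\psi(y')\Big(\ip{\phi(x)}{\phi(x')}^2-\frac{b(x)b(x')}{n'}\Big)e^{-\lambda^2\|y-y'\|^2/2}.
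\]
Its derivatives of total order $j$, with order at most three in each argument, have norm at most $Cn^{-1}\lambda^je^{-\lambda^2\|y-y'\|^2/4}$. Taking $j\le6$ shows that \eqref{eq:dudley} applies with $A=C\lambda^3/\sqrt n$. Now take $j=4$ and independent $u,u'\sim\B$. By \eqref{eq:small} with $\varrho=1/6$,
\[
\E X_{w,t,\xi}^2\le\frac{C\lambda^4}n\,\E_{u,u'}\,e^{-\lambda^2t^2\|u_y-u_y'\|^2/4}
\le\frac{C\lambda^4}n\Big(2^{-n}+e^{-\lambda^2t_0^2/144}\Big)\le\frac{C\lambda^4}{n\kappa^4}.
\]
Since $\gamma\le\kappa$, \eqref{eq:dudley} with $m=2d+1$ yields
\[
\gamma\,\E\sup|X_{w,t,\xi}|\le C\kappa^{-1}(\log\kappa)^{3/2}\le\kappa^{-1/2}/60 .
\]
So with probability at least $9/10$, $\|\nabla^2\hat W_t\|\le\kappa^{-1/2}/6\le\kappa^{-1/2}/t$ on this range.

The total failure probability is at most $1/4+1/10+1/10<1/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:nice}}
\begin{proof}
\emph{Smoothness.} Let $H(y)=\frac12\|y\|^2+\sum_kS_k(y)$. The Hessian of $S_k$ vanishes unless $q^k/2<\|y-z_k\|<q^k$. By \eqref{eq:nest}, these annuli are disjoint and $\nabla S_k(z_K)=-q^k\theta_k$. Hence
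\begin{equation}\label{eq:H}
\|\nabla^2H-I\|\le\beta,\qquad\nabla H(z_K)=0,\qquad\|\nabla\hat H_s(z_K)\|\le\beta s .
\end{equation}
The last bound follows from $\nabla\hat H_s(z_K)=\E[\nabla H(z_K+su_y)-\nabla H(z_K)-su_y]$.

The functions $U_k$ and $W_k$ are supported where $\|y-z_k\|\le q^k$ and $\|y-z_{k+1}\|\ge2q^{k+1}$. These sets are also disjoint for different $k$. Lemma~\ref{lem:good}(a) therefore gives $\|\nabla^2f\|\le2B+2\le\kappa/2$ and $\nabla_{xx}^2f\succeq I$.

\emph{The effect of smoothing.} Fix $s>0$ and $w\in\B_{\Gamma s}(w_*)$. In its own coordinates, level $k$ is smoothed with radius $s/q^k$. If $s/q^k<t_0$, every $(x',y')\in\B_s(w)$ satisfies
\[
\|y'-z_{k+1}\|\le(\Gamma+1)s+q^{k+1}/4<2q^{k+1}.
\]
So the smoothed versions of $U_k$ and $W_k$ vanish near $w$. For the other levels, the radii $s/q^k$ are at least $t_0$ and grow geometrically with ratio $1/q$. Summing Lemma~\ref{lem:good}(c) over them gives
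\begin{equation}\label{eq:Usum}
\sum_k(\hat U_k)_s(w)\le\frac{2s^2}{t_0^3\sqrt\kappa}\le\beta s^2,\qquad
\sum_k\|\nabla^2(\hat U_k)_s(w)\|\le\frac2{t_0\sqrt\kappa}\le\beta .
\end{equation}
In case (ii), since $\|x\|/q^k\le\Gamma s/q^k$, Lemma~\ref{lem:good}(d) gives in the same way
\begin{equation}\label{eq:Wsum}
\sum_k\|\nabla^2(\hat W_k)_s(w)\|\le\beta .
\end{equation}

\emph{Location of the minimizers.} The function $\hat f_s$ is even and $1$-strongly convex in $x$, so $\hat f_s(x,y)\ge\hat f_s(0,y)+\frac12\|x\|^2$. Also $h\ge0=h(w_*)$. Combining these facts with Lemma~\ref{lem:good}(b), \eqref{eq:H}, and \eqref{eq:Usum} at $w_*$, we get for every $w\in\R^d$
\begin{align*}
\hat F_s(w)-\hat F_s(w_*)&\ge\tfrac12\|x\|^2+\hat H_s(y)-\hat H_s(z_K)-\beta s^2\\
&\ge\tfrac14\|w-w_*\|^2-\beta s\|w-w_*\|-\beta s^2 .
\end{align*}
This also holds for $s=0$, because $U_k(w_*)=0$ for all $k$. That proves the last claim of the lemma. For $s>0$, the right side is positive when $\|w-w_*\|\ge s/\Gamma$. So every minimizer of $\hat F_s$ over $\cC$ lies in $\B_{s/\Gamma}(w_*)$.

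It follows that any minimizers of $\hat F_{a\delta}$ and $\hat F_{ac\delta}$ are within $2a\delta/\Gamma\le\delta/2\le c\delta$ of each other. It also follows that $\B_{r\delta}(w_\delta^*)\subset\B_{\Gamma a\delta}(w_*)$. It remains to show that $\nabla^2\hat F_s\succeq I/2$ on $\B_{\Gamma s}(w_*)$ for every $s>0$.

\emph{Strong convexity in case (ii).} By \eqref{eq:H}, \eqref{eq:Usum} and \eqref{eq:Wsum}, $\nabla^2\hat f_s\succeq(1-3\beta)I\succeq I/2$ on this ball.

\emph{Strong convexity in case (i).} Let $(x,y)\in\B_{\Gamma s}(w_*)$. Then $(0,y)$ lies in the same ball. By Lemma~\ref{lem:good}(b), the masks contribute nothing to $\hat f_s(0,\cdot)$. So \eqref{eq:H} and \eqref{eq:Usum} give $\nabla_{yy}^2\hat f_s(0,y)\succeq(1-2\beta)I$. By Lemma~\ref{lem:good}(a), the Hessians of $f$ and of all $\hat f_s$ are Lipschitz with the non-random constant $L_3=\kappa q^{-K}$. Direct differentiation of \eqref{eq:h} shows that
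\[
\nabla^2h\succeq\mathrm{diag}\big(2\Lambda I_{n'},\ \mu(x)I_n\big),\qquad\mu(x)=6(\Lambda\|x\|^2-1)_+^2 .
\]
Choose $\Lambda\ge2L^2+1$ so large that $\mu(x)\ge L+1$ whenever $\|x\|\ge\beta/L_3$. Then
\[
\nabla_{yy}^2\hat f_s(x,y)+\mu(x)I\succeq\tfrac34I .
\]
For $\|x\|\le\beta/L_3$ this holds because the first term is at least $(1-3\beta)I$. For larger $\|x\|$ it holds because the first term is at least $-LI$. Thus, for every $\xi=(\xi_x,\xi_y)$,
\[
\xi^\top\nabla^2\hat F_s\,\xi\ge2\Lambda\|\xi_x\|^2-2L\|\xi_x\|\|\xi_y\|+\tfrac34\|\xi_y\|^2
\ge(2\Lambda-4L^2)\|\xi_x\|^2+\tfrac12\|\xi_y\|^2\ge\tfrac12\|\xi\|^2 .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}
\begin{proof}
We use \cite[Theorem~1]{vybiral}: every real positive semidefinite $j\times j$ matrix $A$ satisfies
\begin{equation}\label{eq:schur}
A\circ A\succeq\frac1j\,(\mathrm{diag}A)(\mathrm{diag}A)^\top .
\end{equation}

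Fix $0\le j<N$ and condition on the first $j$ answers. Each query point is a function of the earlier answers. Given those answers, the next one consists of finitely many fixed linear functionals of $(\theta,G)$. By induction, the conditional law of $(\theta,G)$ is the Gaussian law obtained by treating the $j$ realized points as fixed in advance. This property of Gaussian measures is standard \cite{tww}. We may therefore compute with fixed points.

Let $V=\mathrm{span}(y_1,\dots,y_j)$, and let $\mathcal E$ be an orthonormal basis of $V^\perp$. Then $|\mathcal E|\ge n/2$. We claim that, given the answers, the coordinates $\theta_e=\ip\theta e$ with $e\in\mathcal E$ are independent Gaussians of variance at least $\rho^2/(2n)$. This is clear for $j=0$, so let $j\ge1$.

\emph{Independence.} We split the gradients along $V$ and $V^\perp$, as is usual for isotropic fields (see e.g.\ \cite{benning}). For $e\in\mathcal E$, let $\partial_e$ be the derivative in $y$ along $e$, and put
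\[
Y_e=\big(\theta_e,\ \partial_eP(x_1,y_1),\dots,\partial_eP(x_j,y_j)\big).
\]
Let $Y_0$ collect the rest of the answers: the values, the $x$-derivatives and the derivatives along $V$. Let $R_e$ be the reflection of $\R^n$ in $e^\perp$. The map $(\theta,G)\mapsto(R_e\theta,G(R_e\,\cdot))$ preserves the law and turns $P(x,y)$ into $P(x,R_ey)$. Since $R_e$ fixes $V$, this map changes the sign of $Y_e$ and leaves $Y_0$ and all other $Y_{e'}$ unchanged. These centered jointly Gaussian vectors are therefore uncorrelated, and hence independent. So the $\theta_e$ are conditionally independent, and the conditional variance of $\theta_e$ equals
\[
\min_{\omega\in\R^j}\E\Big(\theta_e+\sum_{i\le j}\omega_i\,\partial_eP(x_i,y_i)\Big)^2 .
\]

\emph{Variance.} Let $\mathbf b=(b(x_i))_{i\le j}$, and define the positive semidefinite matrices
\[
A_{il}=\ip{\phi(x_i)}{\phi(x_l)},\qquad\Psi_{il}=e^{-\lambda^2\|y_i-y_l\|^2/4}.
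\]
Both $A$ and $A\circ\Psi$ have diagonal $\mathbf b$. We have $\partial_eP(x_i,y_i)=\gamma\,\partial_eg(x_i,y_i)-b(x_i)\theta_e$. Since $e\perp y_i-y_l$ and $\gamma^2\lambda^2=N$, the vector $(\gamma\,\partial_eg(x_i,y_i))_{i\le j}$ has covariance
\[
\Sigma=\frac Nn\Big(A\circ A-\frac{\mathbf b\mathbf b^\top}{n'}\Big)\circ\Psi\circ\Psi .
\]
By \eqref{eq:schur} and $j\le n'/2$, the matrix in parentheses is at least $\frac12A\circ A$. The Schur product theorem, followed by \eqref{eq:schur} for $A\circ\Psi$, gives
\[
\Sigma\succeq\frac N{2n}(A\circ\Psi)\circ(A\circ\Psi)\succeq\frac N{2nj}\,\mathbf b\mathbf b^\top\succeq\frac1{2n}\,\mathbf b\mathbf b^\top .
\]
With $\mu=\ip\omega{\mathbf b}$, the expectation to be minimized is
\[
\frac{\rho^2}n(1-\mu)^2+\omega^\top\Sigma\,\omega\ge\frac{\rho^2}n\big((1-\mu)^2+\mu^2\big)\ge\frac{\rho^2}{2n}.
\]
This proves the claim.

\emph{The next query.} The point $y_{j+1}$ is determined by the first $j$ answers. A Gaussian variable $Z$ with any mean satisfies $\E e^{-\nu Z^2}\le(1+2\nu\,\mathrm{Var}Z)^{-1/2}$ for $\nu>0$. Apply this to the coordinates $\ip{\theta-y_{j+1}}e$, $e\in\mathcal E$, with $\nu=n/(64q^2)$. Since $q=\rho/100$, Markov's inequality gives
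\[
\Pr\big(\|\theta-y_{j+1}\|\le4q\mid\text{first $j$ answers}\big)
\le\exp(n/4)\Big(1+\frac{\rho^2}{64q^2}\Big)^{-n/4}\le2^{-n}.
\]
A union bound over $j=0,\dots,N-1$ completes the proof.
\end{proof}

\end{document}
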